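# What single-neuron convexification can certify in binarized neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a binarized neural network can be certified by a linear program that replaces each neuron with the convex hull of its graph. We study which data this relaxation can certify, without input-dependent tightening or branching, when the network may be chosen freely. If a network on $n$ binary inputs is certified against $r$ bit flips, then the label of each certified point can be found by a randomized algorithm that reads only $(2n/r)^{O(\log(2n/r))}$ input bits. This holds for sign activations with any depth, width and real weights. We also prove a converse. Together, the results show that data can be certified at a radius linear in $n$ if and only if their labels can be found with a constant number of queries under a linear number of flips. In that case one hidden layer suffices.

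## 1. Introduction

Binarized neural networks (BNNs) have weights in $\{-1,1\}$ and sign activations [8]. Verifying their robustness is a mixed-integer optimization problem, and any convex relaxation of this problem can provide a certificate. Han and Gómez [7] described the convex hull of the graph of one binarized neuron, and thus obtained the strongest relaxation that treats each neuron separately over its full domain. Kim and Luedtke [10] extended the description to biases and zero weights, and Lubczyk and Neto [13] studied pairs of neurons.

In the experiments of [7], the hull is much stronger than the big-$M$ formulation, but its advantage fades as the depth and the radius grow. The networks in those experiments were not trained for verification. A larger or better designed network might compute the same labels and be easy to certify. To understand the relaxation itself, one must therefore ask for which data *some* network is certified by it.

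This paper answers that question in terms of query complexity. A certificate against $r$ flips of $n$ bits forces the label to be computable from a number of bits that depends only on $n/r$, however large the network is. Conversely, robust algorithms that read few bits can be turned into certified networks.

## 2. Preliminaries

In this section we define the networks and the relaxation, discuss earlier work, and summarize the results.

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$. The vector of all ones is $\mathbf 1$, the indicator vector of a set $S$ is $\mathbf 1_S$, and $e_j=\mathbf 1_{\{j\}}$. For weights $w$, let $w(S)=\sum_{i\in S}w_i$. Inequalities between vectors hold coordinatewise, and logarithms are natural.

A *$Q$-query algorithm* is a randomized algorithm that adaptively reads at most $Q$ coordinates of its input. Its running time is not restricted.

### 2.2. Threshold networks

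A *threshold network* has input nodes $1,\dots,n$, followed by any finite number of neurons. Each node has a value in $\{0,1\}$, and neuron $v$ computes
$$t_v=1\iff \sum_{u<v}W_{vu}t_u\ge\theta_v .$$
The output is the sign of a *score* $g(t)=c_0+\sum_v c_vt_v$. All coefficients are arbitrary real numbers. We call the network *ternary* if all $W_{vu}$ and all $c_v$ with $v\neq0$ lie in $\{-1,0,1\}$.

A BNN becomes a threshold network under the substitution $t=(y+1)/2$, with $g$ the difference of two logits. The definition also covers convolutions, batch normalization and skip connections.

### 2.3. The single-neuron relaxation

Let $\mathcal P$ be the set of vectors $t$ with entries in $[0,1]$ such that, for every neuron $v$, the point $((t_u)_{u<v},t_v)$ lies in the convex hull of the graph of $v$. For BNNs this is the relaxation of [7].

Given $\xi\in\{0,1\}^n$ and a label $\ell\in\{-1,1\}$, we say that $(\xi,\ell)$ is

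- *certified at radius $r$* if $\ell g(t)>0$ for all $t\in\mathcal P$ with $\sum_{i\in[n]}|t_i-\xi_i|\le r$;
- *certified at noise level $\delta$* if $\ell g(t)>0$ for all $t\in\mathcal P$ with $\max_{i\in[n]}|t_i-\xi_i|\le\delta$.

The first condition proves that no $r$ flips change the output. The second proves that the expected score has sign $\ell$ when each bit is flipped with probability at most $\delta$, with arbitrary dependence between the flips. Certification at radius $r$ implies certification at noise level $r/n$.

A *data set* is a set of distinct points, each with a label. A network certifies it if it certifies every member.

The polytope $\mathcal P$ does not depend on $\xi$. Our results do not cover verifiers that also fix neurons, tighten bounds or branch for each input. This restriction is necessary, see §4.3.

### 2.4. Known limits of convex relaxations

For ReLU networks, Salman et al. [15] observed an empirical barrier for univariate relaxations, and Anderson et al. [3] described the stronger multivariate hull. Baader et al. [5] and Mao et al. [14] determined cases in which relaxations can or cannot give exact output bounds. Inexact bounds do not by themselves prevent certification. Indeed, with input-dependent interval bounds, sufficiently large certified networks approximate every continuous function [4].

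Exponential lower bounds for general linear and semidefinite relaxations are now known [11, 18]. They restrict the size of a formulation, so they say nothing about networks of unbounded size.

In the other direction, Levine and Feizi [12] obtain robustness certificates by classifying a small random sample of the pixels. Our main theorem shows that, for $\mathcal P$, some form of sampling is always possible. A link between a basic linear relaxation and constant-time algorithms is also known for bounded-degree constraint satisfaction [17].

### 2.5. Contributions

We prove the following results for the relaxation $\mathcal P$.

1. Labels certified at noise level $\delta$ by any threshold network can be found with $(2/\delta)^{O(\log(2/\delta))}$ queries (Theorem 1).
2. The reciprocal of the best certifiable noise level is quasi-polynomially related to randomized query complexity (Corollary 1).
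3. Data are certifiable at linear radius exactly when they have a robust constant-query algorithm. Depth affects only the constant in the radius (Corollary 2).
4. A small ternary network robustly decides whether two strings are cyclic shifts of each other. At linear radius, no threshold network has certified accuracy above $1/2+o(1)$ on this task (Corollary 3).

For the fully connected, bias-free BNNs of [7], Appendix A gives a polynomial bound using uniformly random queries.

## 3. Certified labels can be found with few queries

In this section we prove the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every threshold network and every $\delta\in(0,1/2]$, there is an algorithm that makes at most*
$$(2/\delta)^{C\log(2/\delta)}$$
*queries to $\xi\in\{0,1\}^n$ and outputs $\ell$ with probability at least $2/3$ whenever $(\xi,\ell)$ is certified at noise level $\delta$. In particular, it does so whenever $(\xi,\ell)$ is certified at radius $\delta n$.*

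The algorithm evaluates a particular point of $\mathcal P$ whose input part is close to $\xi$. Each node holds an interval that shrinks to its value. A neuron asks its predecessors to refine their intervals only until it can refine its own. The freedom left by the relaxation lets this recursion stop early, whatever the depth of the network.

For circuits of AND and OR gates, this resembles proof-number search [2] and the bound on decision tree depth by certificate sizes [6]. The work lies in handling arbitrary threshold gates and in producing values that are jointly feasible. Joint feasibility is needed because the score may exploit cancellations between neurons.

Throughout the section, let
$$K=\lceil16/\delta\rceil,\qquad \eta=1/K,\qquad \sigma=\eta^2/32 .$$
Both $\eta$ and $1$ are multiples of $\sigma$.

### 3.1. Envelopes of a threshold gate

A *gate* is a function $f:\{0,1\}^N\to\{0,1\}$ with $f(y)=1$ iff $w^\top y\ge\theta$, where $w>0$. We call its arguments *slots*. After lowering $\theta$ slightly, we may assume that $w^\top y\neq\theta$ for all $y$. The dual $f^*(y)=1-f(\mathbf 1-y)$ is then the gate with the same weights and threshold $\theta^*=w^\top\mathbf 1-\theta$. A gate is *trivial* if it is constant or a projection $y\mapsto y_j$.

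Define
$$A_f=\operatorname{conv}\{y:f(y)=1\},\qquad U_f(p)=\max\{t\in[0,1]:p\ge tx\text{ for some }x\in A_f\},$$
with $U_f=0$ if $f\equiv0$. The set $A_f$ is closed upwards in $[0,1]^N$.

**Lemma 1.** *A point $(p,t)\in[0,1]^{N+1}$ lies in the convex hull of the graph of $f$ iff*
$$t\le U_f(p)\quad\text{and}\quad 1-t\le U_{f^*}(\mathbf 1-p).\tag{1}$$
*The function $U_f$ is concave and nondecreasing, and $U_f(p)\ge\min_ip_i$ if $f$ is not constant. If $p\ge\eta\mathbf 1$ and $p'\ge p-\zeta\mathbf 1$ with $0\le\zeta\le\eta$, then $U_f(p')\ge U_f(p)-\zeta/\eta$.*

*Proof.* The concave envelope of $f$ at $p$ is the largest value of $\Pr[f(y)=1]$ over distributions with mean $p$. Conditioning on $f(y)=1$ shows that this value is at most $U_f(p)$.

Conversely, let $p\ge tx$ with $x\in A_f$. With probability $t$, draw $y$ from a distribution on $f^{-1}(1)$ with mean $x$, and otherwise set $y=0$. Then raise coordinates at random until the mean is $p$. Thus $U_f$ is the concave envelope, and complementation gives (1).

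The remaining claims follow from the definition of $U_f$, using $\mathbf 1\in A_f$ and $p'\ge(1-\zeta/\eta)p$. ∎

We now put the network in a normal form. A *literal* is an expression $t_u$ or $1-t_u$. After dropping zero weights and complementing the predecessors with negative weights, each neuron is a gate whose slots are fed by literals.

Process the neurons in order. If the gate of a neuron is trivial, delete the neuron and substitute the corresponding constant or literal in later gates and in the score. Constants are absorbed into thresholds, and slots fed by the same node remain separate.

Every feasible point of the reduced relaxation extends to a point of $\mathcal P$ with the same inputs and score. We may therefore assume that every neuron $v$ has a nontrivial gate $f_v$. Given node values $t$, we write $t^v$ for the vector of values of the slots of $v$.

The next lemma supplies the basic alternative for threshold gates.

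**Lemma 2.** *Let $V$ be a set of positive weights with total $W$. Let $\theta'+\theta''=W+\tau$, where $0\le\tau\le W/3$. Then one of the following holds.*

*(a) $V$ has a partition into five parts, possibly empty, such that the complement of each part has weight at least $\theta'$.*

*(b) The same holds with $\theta''$.*

*(c) Some $j\in V$ satisfies $w_j+\tau>\max\{\theta',\theta''\}$.*

*Proof.* By symmetry assume $\theta'\le\theta''$. Then
$$\kappa:=W-\theta'=\theta''-\tau\ge(W-\tau)/2\ge W/3.$$
If some weight exceeds $\kappa$, then (c) holds. Otherwise, start from singletons and merge two parts whenever their union has weight at most $\kappa$. If six or more parts remained, three disjoint pairs would weigh more than $3\kappa\ge W$. Hence (a) holds. ∎

**Lemma 3.** *If $f$ is nontrivial and $p\in[\eta,1-\eta]^N$, then $U_f(p)+U_{f^*}(\mathbf 1-p)\ge1+\eta/4$.*

*Proof.* Apply Lemma 2 to all slots, with $\theta'=\theta$, $\theta''=\theta^*$ and $\tau=0$. Case (c) would give $f(e_j)=1$ and $f(\mathbf 1-e_j)=0$, so $f$ would be a projection. Hence $\frac45\mathbf 1$ lies in $A_f$ or in $A_{f^*}$.

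The function $\varphi(p)=U_f(p)+U_{f^*}(\mathbf 1-p)-1$ therefore satisfies $\varphi(\frac12\mathbf 1)\ge\frac58+\frac12-1=\frac18$. It is concave and nonnegative on the cube. The claim follows by writing $p=2\eta\cdot\frac12\mathbf 1+(1-2\eta)p'$ with $p'\in[0,1]^N$. ∎

### 3.2. Reduction to short gates

Let $H$ be a set of slots, and let $\tau$ be the total weight outside $H$. The gate is *short with head $H$* if $\tau=0$, or if at least $6K+1$ slots of $H$ have weight at least $\tau$.

For a vector $x$, let $x^+$ be the coordinatewise maximum of $x$ and $\frac\eta2\mathbf 1$.

**Lemma 4.** *Let $f$ be short with head $H$, and let $H=S\cup Z\cup V$ be a partition. Then one of the following holds.*

*(i) $(\mathbf 1_S+\frac45\mathbf 1_V)^+\in A_f$.*

*(ii) $(\mathbf 1_Z+\frac45\mathbf 1_V)^+\in A_{f^*}$.*

*(iii) Some $j\in V$, called a pivot, satisfies $\mathbf 1_{S\cup\{j\}}^+\in A_f$ and $\mathbf 1_{Z\cup\{j\}}^+\in A_{f^*}$.*

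*Proof.* Call a slot *big* if its weight is at least $\tau$. If $\tau>0$, one of $S,Z,V$ has at least $2K+1$ big slots. The statement is symmetric under exchanging $(f,S)$ with $(f^*,Z)$, so there are two cases.

*Case 1: $\tau=0$, or $Z$ has at least $2K$ big slots.* Put
$$\theta'=\theta-w(S)-\tau,\qquad\theta''=\theta^*-w(Z).$$
Then $\theta'+\theta''=w(V)$.

If $X\subseteq V$ has weight at least $\theta'$, then $S\cup X$, together with any one big slot of $Z$, has weight at least $\theta$. No extra slot is needed when $\tau=0$. Choosing the extra slot uniformly adds at most $\eta/2$ to each coordinate of $Z$. If $X$ has weight at least $\theta''$, then $\mathbf 1_{Z\cup X}\in A_{f^*}$.

Now apply Lemma 2 to $V$, with $0$ in place of $\tau$. Averaging over the five complements turns (a) and (b) into (i) and (ii). Taking $X=\{j\}$ turns (c) into (iii).

*Case 2: $V$ has at least $2K+1$ big slots.* Then $\tau\le w(V)/3$. Apply Lemma 2 with $\theta'=\theta-w(S)$ and $\theta''=\theta^*-w(Z)$, whose sum is $w(V)+\tau$. Cases (a) and (b) again give (i) and (ii). In case (c), the slot $j$ and any other big slot of $V$ together weigh more than both $\theta'$ and $\theta''$. Averaging over $2K$ such slots gives (iii). ∎

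Every gate can be replaced by a random short gate with a small head. The split into head and tail below is the critical index argument of Servedio [16].

**Lemma 5.** *There is a number $M=K^{O(1)}$ with the following property. For every nonconstant gate $f$ there is a random short gate $\hat f$, with a head of at most $M$ slots, whose slots are copies of slots of $f$. For every fixed $p\in[\eta,1-\eta]^N$,*
$$\Pr\big[U_{\hat f}(p)>U_f(p)+\eta^2/64\big]\le\eta^2/64,$$
*and the same holds for $\hat f^*$ and $f^*$. Here each slot of $\hat f$ receives the value of the slot that it copies.*

*Proof.* Let $\varepsilon=\eta^3/384$, $J=6K+1$ and $h=J+\lceil\varepsilon^{-1}\log\varepsilon^{-1}\rceil$. Order the weights so that $w_1\ge w_2\ge\cdots$, and put $W_k=\sum_{i\ge k}w_i$.

If $N\le h$, take $\hat f=f$ with all slots in the head. If $N>h$ and $w_k>\varepsilon W_k$ for all $k\le h$, then
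$$W_{h+1}\le(1-\varepsilon)^{h-J}W_J\le\varepsilon W_J<w_J .$$
So $f$ is short with head $[h]$, and we again take $\hat f=f$.

Otherwise, some $k\le h$ has $w_k\le\varepsilon W_k$. On $T=\{k,\dots,N\}$ define the distribution $\pi_i=w_i/W_k\le\varepsilon$. Draw $s=\varepsilon^{-5}$ independent samples $i_1,\dots,i_s$ from $\pi$, and create a slot $u_q$ that copies slot $i_q$. With $\bar u=\frac1s\sum_qu_q$, define
$$\hat f(y,u)=1\iff\sum_{i<k}w_iy_i+W_k\big(3\varepsilon+(1-6\varepsilon)\bar u\big)\ge\theta .\tag{2}$$
All slots of $\hat f$ form its head, so we may take $M=h+s$. The dual $\hat f^*$ is given by (2) with $\theta^*$ and a strict inequality. The argument below therefore applies to the duals as well.

Divide $[0,1]$ into $1/\varepsilon$ intervals of length $\varepsilon$, and group the slots of $T$ by the interval containing $p_i$. Let $\hat\pi(I)$ be the fraction of samples in group $I$. By Cauchy–Schwarz,
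$$\mathbb E\sum_I|\hat\pi(I)-\pi(I)|\le(\varepsilon s)^{-1/2}=\varepsilon^2 .$$
With probability at least $1-\varepsilon$, the sum is at most $\varepsilon$. Fix a sample for which this holds.

Let $t=U_{\hat f}(p)$, which we may assume is positive. There is a random point $(y,u)$ of $\hat f^{-1}(1)$ with $t\,\mathbb Ey_i\le p_i$ and $t\,\mathbb Eu_q\le p_{i_q}$. For $i\in T$, let $x_i$ be the average of $u_q$ over the samples in the group of $i$, or zero if there are none. Then
$$\pi^\top x\ge\bar u-\varepsilon,\qquad t\,\mathbb Ex_i\le p_i+\varepsilon.$$
The vector $x'=5\varepsilon\mathbf 1+(1-5\varepsilon)x$ thus satisfies $\pi^\top x'\ge4\varepsilon+(1-6\varepsilon)\bar u$.

Write $x'$ as a convex combination of vertices of $\{z\in[0,1]^T:\pi^\top z=\pi^\top x'\}$. Each vertex has at most one fractional coordinate, and rounding it down decreases $\pi^\top z$ by at most $\varepsilon$. We obtain a random binary vector $y_T$, with conditional mean at most $x'$, such that $\pi^\top y_T\ge3\varepsilon+(1-6\varepsilon)\bar u$.

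By (2), we always have $f(y,y_T)=1$. Moreover, $t\,\mathbb Ey_i\le p_i+6\varepsilon\le(1+6\varepsilon/\eta)p_i$ for every $i\in[N]$. Hence
$$U_f(p)\ge t/(1+6\varepsilon/\eta)\ge t-\eta^2/64.$$
∎

### 3.3. Initial intervals

A *state* is a pair $(a,b)$ of multiples of $\sigma$ with $a,b\ge\eta$ and $a+b\le1$. It represents the interval $[a,1-b]$. If a node $u$ has state $(a,b)$, then the literal $t_u$ has the same state, and the literal $1-t_u$ has state $(b,a)$.

We assign each node an *initial state* $(a_v^\circ,b_v^\circ)$ that does not depend on $\xi$. Input nodes receive $(\eta,\eta)$ and are called *live*.

For a neuron $v$, let $\mathbf a,\mathbf b$ be the vectors of initial states of its slots. Round $U_{f_v}(\mathbf a)$ and $U_{f_v^*}(\mathbf b)$ down to multiples $\bar a,\bar b$ of $\sigma$. Both are at least $\eta$ by Lemma 1.

- If $\bar a+\bar b<1$, then $v$ is *live*, with initial state $(\bar a,\bar b)$.
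- Otherwise $v$ is *frozen*. We give it any state with $a_v^\circ\le\bar a$, $b_v^\circ\le\bar b$ and $a_v^\circ+b_v^\circ=1$.

By monotonicity, whenever all entries of $t$ lie in their initial intervals, every neuron satisfies
$$a_v^\circ\le U_{f_v}(t^v),\qquad b_v^\circ\le U_{f_v^*}(\mathbf 1-t^v).\tag{3}$$
In particular, such a vector satisfies (1) at every frozen neuron.

Let $\mu_v=(a_v^\circ+1-b_v^\circ)/2$ be the midpoint of the initial interval. Let $\mathcal B$ be the box of vectors $t$ with $t_v=\mu_v$ at frozen nodes and $|t_v-\mu_v|\le\sigma/2$ at live nodes. The entries of these vectors lie in their initial intervals.

**Lemma 6.** *Every $t\in\mathcal B$ satisfies both inequalities (1) with slack at least $\eta/16$ at every live neuron.*

*Proof.* Let $v$ be a live neuron, and let $f=f_v$. By Lemma 3,
$$U_f(\mathbf 1-\mathbf b)\ge1+\eta/4-U_{f^*}(\mathbf b)\ge1-b_v^\circ+\eta/4-\sigma .$$
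Also $U_f(\mathbf a)\ge a_v^\circ$, so concavity gives $U_f(\mu^v)\ge\mu_v+\eta/8-\sigma/2$. By the last claim of Lemma 1,
$$U_f(t^v)-t_v\ge\eta/8-\sigma-\sigma/(2\eta)\ge\eta/16 .$$
The other inequality is symmetric. ∎

### 3.4. Refining the intervals

Draw the gates $\hat f_v$ of Lemma 5 independently, and fix $\xi$. We now define a *path* of states for every node. The path starts at the initial state. Each step increases $a$ or $b$ by $\sigma$, and the path ends when $a+b=1$. Let $Y_v$ be the final value of $a$ on the path of $v$.

The *level* of a state $(a,b)$ is $ab$. To *expand* a state means to compute its successor on the path.

At input node $i$, all steps increase $a$ if $\xi_i=1$, and all steps increase $b$ otherwise. Thus $|Y_i-\xi_i|=\eta$.

Consider a neuron $v$ in a state $(a,b)$ with $a+b<1$. Write
$$\alpha=a+\sigma,\qquad\beta=b+\sigma,\qquad A=A_{\hat f_v},\qquad A^*=A_{\hat f_v^*}.$$
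Place a pointer at the start of the path of every slot of $\hat f_v$. When pointer $i$ is at $(a_i,b_i)$, set
$$x_i=\min\{1,a_i/\alpha\},\qquad z_i=\min\{1,b_i/\beta\}.$$
We always have $x_i,z_i\ge\eta$. If $x_i,z_i<1$, then $a_i\le a$ and $b_i\le b$, so the pointer is not at the end of its path.

We advance pointers until $x\in A$ or $z\in A^*$. If $\hat f_v$ is constant, this holds at once. If it is the projection on slot $j$, we advance only pointer $j$. Otherwise we use two phases.

> **Phase 1.** For each slot $i$ of the head, advance its pointer until $\max\{x_i,z_i\}=1$ or $\min\{x_i,z_i\}\ge4/5$. Partition the head into
> $$V=\{i:x_i,z_i\ge4/5\},\quad S=\{i:x_i=1,\ z_i<4/5\},\quad Z=\{i:z_i=1,\ x_i<4/5\}.$$
>
> **Phase 2.** If $x\notin A$ and $z\notin A^*$, then (i) and (ii) of Lemma 4 fail. Choose a pivot $j$, and advance its pointer until $x\in A$ or $z\in A^*$.

The next state of $v$ is $(\alpha,b)$ if $x\in A$, and $(a,\beta)$ otherwise.

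**Lemma 7.** *Both phases terminate. Phase 1 expands only states of level at most $0.9\,ab$. Phase 2 expands only states of level at most $(1-\eta/4)ab$. Every expanded state satisfies $a_i\le a$ and $b_i\le b$.*

*Proof.* Both $\alpha/a$ and $\beta/b$ are at most $1+\eta/32$. A state expanded in Phase 1 has $x_i,z_i<1$ and level at most $\frac45\alpha\beta\le0.9\,ab$.

By Lemma 4(iii), Phase 2 stops no later than when $x_j=1$ or $z_j=1$. Since $\hat f_v$ is not the projection on slot $j$, the vector $\mathbf 1-e_j$ lies in $A$ or in $A^*$. Suppose it lies in $A$, as the other case is symmetric. Then
$$(1-\eta/2)\,\mathbf 1^+_{S\cup\{j\}}+(\eta/2)(\mathbf 1-e_j)\in A .$$
This vector equals $1$ on $S$, equals $1-\eta/2$ at $j$, and is at most $\eta$ elsewhere. So Phase 2 also stops as soon as $x_j\ge1-\eta/2$. Every state it expands has level at most $(1-\eta/2)\alpha b\le(1-\eta/4)ab$. ∎

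Phase 2 reduces the level only slightly. The recursion would be too expensive if different steps could send many slots to nearly the same level. Convexity rules this out.

**Lemma 8.** *Let $L>0$. When all nonfinal states of level at most $L$ on the path of a neuron are expanded, at most one slot has a state of level greater than $0.99L$ expanded.*

*Proof.* The claim is clear if $\hat f_v$ is trivial. Otherwise such a slot must be a pivot, by Lemma 7.

Suppose this happens to a pivot $j$ at the state $(a,b)$, and to a different pivot $j'$ at a later state $(a',b')$. We use primes for the later step, with $x',z'$ taken at the end of its Phase 1. Since $ab>0.99L\ge0.99a'b'$, we have $\alpha\ge0.99\alpha'$ and $\beta\ge0.99\beta'$. In the same way, slot $j$ has a state with $0.99a'<a_j\le a$ and $0.99b'<b_j\le b$.

Every slot $i\in S\cup\{j\}$ therefore has a state with $a_i\ge0.9\alpha'$ and $b_i<\beta'$. Any state of that slot with $b_i\ge\beta'$ comes later on its path, and so also has $a_i\ge0.9\alpha'$. This argument and its symmetric counterpart give
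$$(S\cup\{j\})\cap Z'=\emptyset,\qquad(Z\cup\{j\})\cap S'=\emptyset.\tag{4}$$

The slot $j'$ cannot belong to both $S$ and $Z$. By symmetry assume $j'\notin S$, and consider
$$q=\tfrac12\mathbf 1^+_{S\cup\{j\}}+\tfrac12\mathbf 1^+_{S'\cup\{j'\}}\in A .$$
We check that $q\le x'$.

- On $S'$, we have $x_i'=1$.
- On $V'$, at most one of the two averaged vectors equals $1$, so $q_i\le\frac12+\frac\eta4\le\frac45\le x_i'$.
- On $Z'$ and outside the head, (4) gives $q_i=\eta/2\le x_i'$.

Thus $x'\in A$. The later step has no Phase 2, which is a contradiction. ∎

**Proposition 1.** *For every node $v$ and every choice of the random gates, $Y_v$ can be computed with $K^{O(\log K)}$ queries to $\xi$.*

*Proof.* Let $\gamma=\lceil100\log(4MK)\rceil$, so that $M\cdot0.99^\gamma\le\eta/4$. Put $F(L)=(L/\eta^2)^\gamma$. We show by induction on the nodes that expanding all nonfinal states of level at most $L$ takes at most $F(L)$ queries. These states form an initial segment of the path, and we store all states already computed.

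An input node needs one query if $L\ge\eta^2$, and none otherwise. For a neuron with trivial $\hat f_v$, at most one slot is expanded, up to level $L$. For any other neuron, Lemmas 7 and 8 bound the number of queries by
$$F\big((1-\eta/4)L\big)+M\,F(0.99L)\le\big(1-\eta/4+M\cdot0.99^\gamma\big)F(L)\le F(L).$$
The whole path therefore costs at most $F(1)=K^{2\gamma}$ queries, and $\gamma=O(\log K)$. ∎

### 3.5. Recovering the label

*Proof of Theorem 1.* We first show that $\mathbb EY$ is almost feasible. The first coordinate of a state of $v$ is increased to $\alpha$ only when $x\in A$. Since $\alpha x_i\le a_i$, and $a_i$ is at most the final value of slot $i$, this implies $\alpha\le U_{\hat f_v}(Y^v)$. Together with (3), we obtain
$$Y_v\le\max\{U_{f_v}(Y^v),\,U_{\hat f_v}(Y^v)\}.$$
The vector $Y^v$ has entries in $[\eta,1-\eta]$ and is independent of $\hat f_v$. Lemma 5 and concavity now give
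$$\mathbb EY_v\le U_{f_v}(\mathbb EY^v)+\eta^2/32 .\tag{5}$$
The same bound holds for the second inequality in (1).

For $t\in\mathcal B$, define $t^*=(1-\eta)\mathbb EY+\eta t$. All entries of $t^*$ lie in their initial intervals, so (1) holds at frozen neurons. At live neurons it holds by concavity, because the slack $\eta\cdot\eta/16$ from Lemma 6 exceeds the error in (5). Hence $t^*\in\mathcal P$. Moreover, $|t_i^*-\xi_i|\le2\eta\le\delta$ for all $i\in[n]$.

Let $\Lambda=\sum_{v\text{ live}}|c_v|$ and
$$G(\xi)=g(\mu)+(1-\eta)\sum_{v\text{ live}}c_v(\mathbb EY_v-\mu_v).$$
Suppose $(\xi,\ell)$ is certified at noise level $\delta$. Choose $t_v=\mu_v-\ell\operatorname{sign}(c_v)\sigma/2$ at the live nodes. The inequality $\ell g(t^*)>0$ becomes
$$\ell\,G(\xi)>\eta\sigma\Lambda/2 .\tag{6}$$

If $\Lambda=0$, the sign of $g(\mu)$ is the label. Otherwise, choose a live node $v$ with probability $|c_v|/\Lambda$, draw the random gates, and compute
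$$g(\mu)+(1-\eta)\Lambda\operatorname{sign}(c_v)(Y_v-\mu_v).$$
This quantity has mean $G(\xi)$ and variance at most $\Lambda^2$. By (6) and Chebyshev's inequality, the average of $12/(\eta\sigma)^2=O(K^6)$ independent copies has sign $\ell$ with probability at least $2/3$. Proposition 1 bounds the number of queries for each copy. ∎

## 4. Which data can be certified

In this section we prove the converse, derive the characterizations, and give examples.

### 4.1. From algorithms to certified networks

**Theorem 2.** *Let $D$ be a data set and let $Q\ge1$.*

*(a) Suppose a $Q$-query algorithm finds the label of every point of $D$ with probability at least $2/3$. Then a ternary network certifies $D$ at noise level $1/(8Q)$.*

*(b) Suppose that, for every $(\xi,\ell)\in D$, the algorithm outputs $\ell$ with probability at least $2/3$ at every binary point within Hamming distance $r>0$ of $\xi$. Then a ternary network with one hidden layer certifies $D$ at radius $r/(8Q2^Q)$.*

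*No bound on the size of these networks is claimed.*

*Proof.* The algorithm is a distribution over decision trees of depth at most $Q$. Encode the labels $-1,1$ at the leaves by $0,1$.

(a) Represent each leaf by a constant neuron. Consider a tree node that reads coordinate $i$ and whose subtrees are represented by neurons $u_0,u_1$. Represent it by three neurons computing
$$t_v=(t_i\wedge t_{u_1})\vee(\neg t_i\wedge t_{u_0}).$$
The hulls of these neurons imply
$$|t_v-t_{u_1}|\le1-t_i,\qquad|t_v-t_{u_0}|\le t_i .$$
Follow the branch taken by $\xi$. At noise level $1/(8Q)$, the relaxed value of the root is within $1/8$ of the output of the tree.

Take as the score the weighted average of the roots, minus $1/2$. Then $\ell g(t)\ge1/6-1/8>0$. Since this margin is positive, we may make the averaging weights rational. Scaling the score and duplicating neurons gives a ternary network.

(b) We use the smoothing argument of Katz and Trevisan [9]. The probability that the algorithm outputs $1$ has the form $\sum_T\pi_TT(\xi)$. Here each $T$ is a conjunction of at most $Q$ literals, $\pi_T\ge0$, and $\sum_T\pi_T\le2^Q$.

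Define the *load* of coordinate $i$ as the sum of $\pi_T$ over conjunctions involving $i$. At most $r$ coordinates have load greater than $Q2^Q/r$. Substitute zero for these coordinates in every conjunction. The new sum at $\xi$ equals the old sum at a point within distance $r$. It therefore lies on the correct side of $1/2$ by at least $1/6$.

Use one neuron for each resulting conjunction, and the score $\sum_T\pi_Tt_T-1/2$. The hull of a conjunction implies $|t_T-T(\xi)|\le\sum_{i\in T}|t_i-\xi_i|$. At radius $r/(8Q2^Q)$, the score therefore changes by at most $1/8$. We make the network ternary as in (a). ∎

### 4.2. Characterizations

Let $R(D)$ be the least number of queries with which an algorithm finds every label of $D$ with probability at least $2/3$. Let $\delta(D)$ be the supremum of the noise levels in $(0,1/2]$ at which some threshold network certifies $D$. Theorems 1 and 2(a) give the following.

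**Corollary 1.** *If $D$ contains both labels, then*
$$\frac1{8\delta(D)}\le R(D)\le\left(\frac2{\delta(D)}\right)^{C\log(2/\delta(D))}.$$

For bit flips, we obtain an exact description at linear radius.

**Corollary 2.** *For a sequence of data sets $D_n$ on $n$ bits, the following are equivalent.*

1. *Some threshold networks certify $D_n$ at radius $\Omega(n)$.*
2. *Some ternary networks with one hidden layer certify $D_n$ at radius $\Omega(n)$.*
3. *There are constants $Q$ and $\rho>0$, and for each $n$ a $Q$-query algorithm, that finds each label of $D_n$ with probability at least $2/3$ after any set of at most $\rho n$ flips.*

*Proof.* Clearly 2 implies 1, and 3 implies 2 by Theorem 2(b). If $(\xi,\ell)$ is certified at radius $r$, then $(\xi',\ell)$ is certified at radius $r/2$ for every binary $\xi'$ within distance $r/2$ of $\xi$. Hence 1 implies 3 by Theorem 1. ∎

### 4.3. A simple task that no network certifies

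Let $n=2m$, and view the input as two strings $x,y\in\{0,1\}^m$. The label is $1$ if $y$ is a cyclic shift of $x$. It is $-1$ if $y$ differs from every cyclic shift of $x$ in at least $m/3$ positions.

Give each class probability $1/2$. For the positive class, choose $x$ and the shift uniformly. For the negative class, choose a uniformly random negative pair.

**Corollary 3.** *A ternary network with two hidden layers and $O(n^2)$ neurons classifies all these points correctly under fewer than $n/12$ flips. On the other hand, there is a constant $c>0$ such that every threshold network certifies a random point at radius $n\exp(-c\sqrt{\log n})$ with probability at most $1/2+o(1)$.*

*Proof.* The first layer computes $x_i\wedge\neg y_j$ and $\neg x_i\wedge y_j$ for all $i,j$. For each shift, one neuron of the second layer tests whether there are at most $m/6$ mismatches. The score is the sum of these neurons minus $1/2$. A flip changes each mismatch count by at most one, which proves the first claim.

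Now consider a leaf of a decision tree of depth $Q$. For all but at most $Q^2$ shifts, no two positions read on the way to this leaf are matched by the shift. For these shifts, the leaf has the same probability as under a uniform pair $(x,y)$. A uniform pair is negative with probability $1-o(1)$.

The distributions of leaves under the two classes are therefore within total variation distance $Q^2/m+o(1)$. Thus an algorithm with $o(\sqrt n)$ queries is correct with probability at most $1/2+o(1)$.

For small $c$ and large $n$, the algorithm of Theorem 1 uses at most $n^{1/4}$ queries. The majority of $O(\log n)$ runs is correct with probability $1-o(1)$ at every certified point. The second claim follows. ∎

The obstruction also applies to data separated by a quadratic form with constant margin. Let $H$ be the Walsh–Hadamard matrix of order $m$, and put $\Phi=m^{-3/2}x^\top Hy$ for $x,y\in\{-1,1\}^m$. Distinguishing $\Phi\ge3/5$ from $|\Phi|\le1/100$ requires $\Omega(\sqrt m/\log m)$ queries [1]. The form $\Phi$ is the score of a network with one hidden layer, and $r$ flips change it by at most $4\sqrt{r/m}$. These data are thus classified robustly at linear radius. By Theorem 1, no threshold network certifies them at that radius.

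The shift task also shows why input-dependent fixing, as used in [10], must be excluded from Theorem 1. Take the network of Corollary 3 and a radius $r<n/24$. In the relaxation, each mismatch count is within $2r<m/6$ of its true value. At a negative point, the relaxation therefore excludes the value $1$ for every second-layer neuron. At a positive point, it excludes the value $0$ for the neuron of the correct shift. Fixing these neurons certifies the point. One round of fixing thus achieves what no change of depth, width or weights can achieve for $\mathcal P$.

### 4.4. Remaining gaps

We do not know whether the bound in Theorem 1 can be made polynomial for all threshold networks. It cannot be smaller than quadratic. A single majority neuron certifies, at radius $\Omega(\gamma n)$, all points whose fraction of ones differs from $1/2$ by at least $\gamma$. Finding these labels takes $\Omega(\gamma^{-2})$ queries when $n^{-1/2}\le\gamma\le1/4$. We also do not know whether the factor $2^Q$ in Theorem 2(b) can be avoided with deeper networks.

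## Appendix A. Fully connected BNNs

For the architecture of [7], the first layer alone forces a polynomial bound, even if the rest of the network is convexified exactly.

**Proposition 2.** *Let $n\ge3$ and $\delta\in(0,1/2]$. Suppose that the score is a function $\Gamma$ of the first-layer outputs only. Suppose also that each first-layer neuron has the form $\operatorname{sign}(w^\top y)$ with $w\in\{-1,1\}^n$, in $\pm1$ coordinates. Relax these neurons by their individual hulls, and relax $\Gamma$ by the convex hull of its graph. Then every label certified at noise level $\delta$ can be found with probability at least $2/3$ from $O(\delta^{-4})$ uniformly random input coordinates.*

*Proof.* Put $\eta=\delta/2$ and $q=\lceil16/\eta^2\rceil$. A first-layer gate $f$ fires when at least $k=\lceil n/2\rceil$ of its literals are true. Both $k$ and the dual threshold $n-k+1$ are at most $3n/4$.

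Sample $q$ coordinates uniformly with replacement. For every neuron, test whether the fraction of true literals in this common sample is at least $(k-\frac12)/n$. Then flip each answer with probability $\eta$. Call the resulting binary vector $\hat t$.

Let $p$ be obtained by moving every coordinate of $\xi$ by $\eta$ into the cube. We claim that $(p,\mathbb E\hat t\,)$ satisfies the first-layer hulls. By symmetry, consider a neuron with $k-d$ true literals, where $d\ge1$. Switching on $d$ random false literals makes it fire. By Lemma 1, every value in
$$\big[\eta,\ \min\{1-\eta,\ \eta+\eta n/(4d)\}\big]$$
is feasible for this neuron at $p$.

The sample fraction has mean absolute deviation at most $1/(2\sqrt q)$. The test errs only if the deviation is at least $d/(2n)$, so it errs with probability at most $\eta n/(4d)$. This proves the claim. Hence $(p,\mathbb E\hat t,\mathbb E\Gamma(\hat t))$ is feasible.

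At the input $\frac12\mathbf 1$, Lemma 1 shows that every value in $[\frac13,\frac23]$ is feasible for every first-layer neuron. Let $\bar\Gamma$ be the uniform average of $\Gamma$. For any binary pattern $z$, mix $z$ with weight $1/3$ and the uniform distribution with weight $2/3$. This gives a feasible point with score $(\Gamma(z)+2\bar\Gamma)/3$.

Combine the two feasible points with weights $1-\eta$ and $\eta$. The resulting input is within $\delta$ of $\xi$ in each coordinate. For a certified label $\ell$ and every $z$, we therefore have
$$\ell\Big((1-\eta)\mathbb E\Gamma(\hat t)+\tfrac\eta3\big(\Gamma(z)+2\bar\Gamma\big)\Big)>0 .$$

If $\Gamma$ is constant, there is nothing to prove. Otherwise, $\mathbb E\Gamma(\hat t)$ lies on side $\ell$ of a threshold that does not depend on $\xi$, at distance at least $\eta(\max\Gamma-\min\Gamma)/6$. By Chebyshev's inequality, $O(\eta^{-2})$ independent copies of $\hat t$ determine the side with probability at least $2/3$. Each copy uses $q$ queries. ∎
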